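# Class-Priors Can Check a Classifier but Cannot Find One: The Complexity of Single-Positive Multi-Label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In single-positive multi-label learning (SPMLL), each training instance reveals one of its relevant labels. A recent approach estimates the class-priors and then uses them to guide training. We determine what this approach can achieve in polynomial time when the labels are functions of the instance. First, for every concept class, learning with the exact class-priors is polynomial-time equivalent to learning without them. If the annotator has an unknown bias, or the class is closed under conjunction, both tasks are also equivalent to estimating the class-priors. Second, under the standard learning with errors (LWE) assumption, all three tasks are intractable for two linear labels and a uniformly random annotator. Under LWE with sparse secrets, no efficient algorithm improves on the trivial classifier or the trivial class-prior estimate in the worst case. The class-priors do have a provable use: they make it easy to validate a given classifier, which is intractable without them.

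## 1 Introduction

Multi-label learning asks for a model that predicts all relevant labels of an instance. Complete label vectors are expensive to collect, so single-positive multi-label learning (SPMLL) keeps one relevant label per training instance [2]. In the standard protocol, this label is drawn uniformly from the relevant ones.

Such data contain no confirmed negatives, and a learner must decide how many unobserved labels to call positive. Liu, Xu, Wang and Geng [1] asked whether the class-priors can resolve this difficulty. Their method, CRISP, alternates between estimating the class-priors from the current classifier and training the classifier with the current estimates.

Each half of this alternation relies on the other. The error bound for the estimated priors contains a term that is small only if the classifier is good. The bound for the classifier concerns an exact risk minimizer with correct priors. Both bounds also treat the instances annotated with label $j$ as a sample of all instances positive for $j$. The standard protocol generally violates this condition, since it favors instances with few relevant labels. It has therefore remained open whether the priors are easier to obtain than the classifier, and whether having them makes the classifier easier to obtain.

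We answer both questions for polynomial-time algorithms. The contributions are the following.

- **An equivalence for every concept class (Theorem 4.2).** Exact class-priors never make an intractable class tractable. Conversely, an efficient prior estimator can be converted into an efficient learner for any number of labels, provided that it tolerates annotator bias or the class is closed under conjunction.
- **A lower bound for linear models (Theorem 4.4).** Under LWE, two halfspaces cannot be learned in polynomial time under the standard protocol, even with exact priors and an unrestricted output model. Their priors cannot be estimated either. Under sparse-secret LWE, the trivial guarantees are optimal.
- **A task where the priors help.** With the priors, any classifier can be validated efficiently from single-positive data (Lemma 4.1). Without them, validation belongs to the equivalence above and is LWE-hard for halfspaces.

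Halfspaces are efficiently learnable from full labels, and also under the sampling condition used in [1]. The hardness thus comes from the single-positive protocol itself.

## 2 Related Work

Theory for SPMLL has mainly concerned risk estimators and sample complexity [1, 3]. Cohen et al. [4] show that $O(\log|\mathcal H|/\varepsilon)$ uniformly annotated examples give high precision and recall in the realizable case, using learners that search the class $\mathcal H$. Hanneke et al. [5] study the different goal of predicting one correct label.

Class-prior estimation is central to positive-unlabeled learning [6, 7], and the estimator of [1] builds on [7]. For one label with unbiased positives, Denis et al. [8] simulate statistical queries, search for the prior on a grid, and select among the resulting hypotheses. Lemma 4.1 and our removal of known priors adapt their argument. Our converse direction uses a hybrid argument, as in the equivalences between refutation and learning of Vadhan [9] and of Kothari and Livni [10]. It is followed by boosting on level sets [11, 12].

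LWE implies hardness of learning halfspaces with Massart or agnostic noise [13, 14]. There the noise rates can be chosen to fit the reduction, whereas the uniform annotator is completely determined by the target. The closest work is by Diakonikolas, Ma, Ren and Tzamos [15], who prove statistical query lower bounds for multiclass linear classification with random label noise. Their distributions consist of parallel layers, of which only the central ones depend on the label. Their construction can be read as a statistical query lower bound for SPMLL.

Our hard distributions have the same shape. The new step is to generate them from LWE samples without knowing which samples are central, which gives hardness against all efficient algorithms. We use the smoothing of LWE samples from [16] and the device of clearing denominators from [17]. Random layer spacings also appear in [13], where the noise need only be bounded. Here the outer layers must become statistically indistinguishable across labels.

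## 3 Preliminaries

Let $\mathcal X_d=\{0,1\}^d$. A concept class $\mathcal C=(\mathcal C_d)$ consists of Boolean functions on $\mathcal X_d$, and we assume that it contains the constant $1$. A halfspace is a function $\mathbf 1(v\cdot x\ge v_0)$.

An SPMLL *problem* with $c\ge2$ labels consists of a distribution $D$ on $\mathcal X_d$, a target $h=(h_1,\dots,h_c)\in\mathcal C_d^c$ that is nonzero on the support of $D$, and weights $\omega_j(x)\in[1,\kappa]$. An example $(x,\gamma)$ has $x\sim D$ and

$$
\Pr(\gamma=j\mid x)=\frac{\omega_j(x)h_j(x)}{\sum_i\omega_i(x)h_i(x)}. \tag{1}
$$

Each relevant label is thus observed with probability at least $1/(c\kappa)$. The annotator is *uniform* if all weights equal $1$, *label-dependent* if they do not depend on $x$, and *instance-dependent* in general. Algorithms know $\kappa$ but not the weights.

The class-priors and the risk of a classifier $f:\mathcal X_d\to\{0,1\}^c$ are

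$$
\pi_j=\mathbb E\,h_j(x),\qquad \mathcal R(f)=\sum_{j=1}^c\Pr\big(f_j(x)\ne h_j(x)\big).
$$

Labels are taken to be functions of $x$ so that the priors are identifiable. Otherwise "both labels always" and "one label at random" would produce the same data.

We consider four tasks.

- *Learning:* output a circuit $f$ with $\mathcal R(f)\le\varepsilon$.
- *Learning with priors:* the same, with access to every binary digit of every $\pi_j$.
- *Prior estimation:* output $\hat\pi$ with $\sum_j|\hat\pi_j-\pi_j|\le\varepsilon$.
- *Validation:* given a circuit $f$, accept if $\mathcal R(f)\le\varepsilon/(4c\kappa)$ and reject if $\mathcal R(f)\ge\varepsilon$.

An algorithm must succeed on every problem with probability at least $2/3$. It is *efficient* if its running time is polynomial in $d,c,\kappa,1/\varepsilon$ and the size of any input circuit.

The class is *closed under conjunction* if there is a polynomial-time map $E:\mathcal X_d^2\to\mathcal X_{d'}$ such that, for all $g,g'\in\mathcal C_d$, some $G\in\mathcal C_{d'}$ satisfies $G(E(x,x'))=g(x)g'(x')$. Decision trees, DNF formulas and circuits of size at most $d$ are examples.

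## 4 The Proposed Reductions

### 4.1 Class-Priors versus Learning

We first identify what the priors contribute. Define the observable quantity

$$
V(f)=\mathbb E\sum_{j=1}^c f_j(x)+2c\kappa\,\Pr\big(f_\gamma(x)=0\big).
$$

**Lemma 4.1.** *For every problem and every classifier $f$,*

$$
\mathcal R(f)\le V(f)-\sum_j\pi_j\le2c\kappa\,\mathcal R(f).
$$

The proof is in Appendix A.1. Given the priors, estimating $V(f)$ to within $\varepsilon/5$ solves validation for any class. The priors enter only as an additive constant, however, so they are not needed to compare two classifiers.

We next turn a prior estimator into a learner. With two labels, $\pi_1+\pi_2=2-\Pr(h_1\ne h_2)$. Data in which $\gamma$ is independent of $x$ are explained by the target $(1,1)$. An estimator must therefore distinguish real data from data in which the dependence has been removed. Removing it one example at a time exposes a function correlated with $\gamma$, and Algorithm 1 boosts these functions.

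> **Algorithm 1: Learning two labels from a prior estimator**
>
> **Input:** examples, a prior estimator, and a tolerance $\eta$. Write $z=\mathbf 1(\gamma=1)$.
>
> 1. Let $g_0$ be the empirical mean of $z$, rounded to a grid.
> 2. For $t=0,1,\dots$, for polynomially many rounds:
>    - On each level set $U$ of $g_t$, use the estimator to search for a Boolean function $\varphi_U$ correlated with $z$.
>    - Split each $U$ by $\varphi_U$. Let $g_{t+1}$ be the rounded empirical mean of $z$ on each part.
>    - Record $f^{(t)}=\big(\mathbf 1(g_t>2\eta),\,\mathbf 1(g_t<1-2\eta)\big)$.
>
> **Output:** the recorded classifier with the smallest empirical value of $V$.

**Theorem 4.2.** *Fix a class $\mathcal C$ and one of the three annotator models. In the uniform model, assume that $\mathcal C$ is closed under conjunction. The following statements are equivalent, and each is equivalent to its restriction to $c=2$.*

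*(a) Learning with priors is efficiently solvable.*

*(b) Learning is efficiently solvable.*

*(c) Prior estimation is efficiently solvable.*

*(d) Validation without priors is efficiently solvable.*

*For every class, with no closure assumption, (a) and (b) are equivalent in each model. Also, (b) holds for the uniform annotator if and only if it holds for label-dependent annotators.*

The proof is in Appendix A.2. Theorem 4.2 shows that the dependence of the estimator in [1] on a good classifier is unavoidable: every estimator covered by the theorem already contains a learner.

### 4.2 Computational Lower Bound

We now show that these tasks are hard for halfspaces. Let $\chi$ be the distribution $N(0,n)$ rounded to the nearest integer. An LWE sample with secret $s\in\mathbb Z^n$ is $(a,\ a\cdot s+e\bmod q)$, where $a$ is uniform in $\mathbb Z_q^n$ and $e\sim\chi$. An algorithm *breaks* LWE if, for all large $n$, it distinguishes such samples from uniform pairs with advantage at least $1/4$.

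**Assumption 1 (LWE).** For $s\sim\chi^n$ and every polynomially bounded sequence of primes $q\ge n$, no polynomial-time algorithm breaks LWE.

This is the usual normal form of LWE [19]. It follows from the worst-case quantum hardness of approximating lattice problems within every polynomial factor [18].

**Assumption 2 (sparse-secret LWE).** For every constant $C$ there is a constant $\ell\ge1$ with the following property. If $s$ is uniform among binary vectors of weight $\ell$, then for every sequence of primes $q\le n^{C\sqrt\ell}$, no algorithm breaks LWE in time $n^{C\sqrt\ell}$.

Exhaustive search and meet-in-the-middle attacks take time $n^{\Omega(\ell)}$, and sparse secrets with large moduli are used in homomorphic encryption [20]. We do not know how to derive Assumption 2 from Assumption 1. It is used only for Theorem 4.4(ii).

Algorithm 2 converts LWE samples into SPMLL examples. We write $[t]$ for the representative of $t$ modulo $1$ in $[-\frac12,\frac12)$, applied coordinatewise.

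> **Algorithm 2: Generating one single-positive example**
>
> **Input:** $N$ pairs $(a,b)\in\mathbb Z_q^n\times\mathbb Z_q$, and parameters $\sigma,B,d$.
>
> 1. Draw $\gamma$ uniformly from $\{1,\dots,c\}$.
> 2. For each pair, draw independent uniform variables $u\in[0,1)^n$, $u_0\in[0,1)$, $w\in[8\gamma\sigma,(8\gamma+1)\sigma]$ and $r\in[1,1+\frac1{9c}]$. Form the block
> $$\xi=r\cdot\Big(\Big[\frac{a+u}{q}\Big],\ \Big[\frac{b+u_0}{q}+w\Big]\Big)\in\mathbb R^{n+1},$$
> and truncate its coordinates toward zero to $B$ binary places.
> 3. For each entry $y$ of $\bigotimes_{i=1}^N(1,\xi^i)^{\otimes4}$, write the integer $2^{4NB}(y+1)$ with $4NB+2$ bits. Concatenate and pad with zeros to obtain $x\in\{0,1\}^d$.
>
> **Output:** $(x,\gamma)$.

For LWE inputs, the hidden linear form $t(\xi)=\xi_{n+1}-s\cdot\xi_{1:n}$ is essentially $r(k+w)$, where the integer $k$ counts wrap-arounds. If $k\ne0$, a tiny change of the unknown scale $r$ explains any value of $w$, so the label is erased. If $k=0$, rescaling barely moves $t$, so the label remains readable. These are exactly the two behaviors of a uniform annotator facing all labels or one label.

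**Lemma 4.3.** *Let $2\le c\le n$, let $1/\sigma$ be an integer greater than $100c^2N$, and let $q\ge\sigma^{-2}$. Put $B=\lceil\log_2(2n^2/\sigma)\rceil$ and let $d\ge(4NB+2)(n+2)^{4N}$.*

1. *On uniform inputs, Algorithm 2 outputs a uniform $\gamma$ independent of $x$.*
2. *On LWE inputs with a fixed secret satisfying $0<\|s\|_\infty\le n$ and fixed errors of magnitude at most $n$, its output is within total variation distance $500cn^3N\sigma$ of an example from a problem $\mathcal P_s$. This problem has halfspace targets and the uniform annotator. A fraction $\rho$ of its instances have all labels, the others have exactly one, and*

$$
\pi_j=\rho+\frac{1-\rho}{c},\qquad \rho\in\sigma\mathbb Z,\qquad \rho\le\Big(1-\frac1{2\|s\|_2}\Big)^N .
$$

The proof is in Appendix A.3.

**Theorem 4.4.** *Fix $c\ge2$, and consider halfspaces on $\{0,1\}^d$ with the uniform annotator.*

*(i) Under Assumption 1, for every constant $\theta>0$, no polynomial-time algorithm solves learning with priors, prior estimation, or validation without priors at accuracy $\varepsilon=d^{-\theta}$.*

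*(ii) Under Assumption 2, for every constant $\varepsilon\in(0,\frac12)$, no polynomial-time algorithm does either of the following:*

- *given the exact priors and the promise $\sum_j\pi_j\le1+\varepsilon$, output $f$ with $\mathcal R(f)\le1-\varepsilon$;*
- *distinguish problems in which every $\pi_j=1$ from problems in which every $\pi_j\le1/c+\varepsilon$.*

The proof is in Appendix A.4. Both bounds in (ii) are tight. The classifier that predicts no label has risk $\sum_j\pi_j\le1+\varepsilon$. The observed frequency $\Pr(\gamma=j)$ lies in $[\pi_j/c,\pi_j]$, so it already locates $\pi_j$ within a factor $c$.

## 5 Further Analysis

### 5.1 The Source of the Hardness

The obstacle is computational. By Lemma 4.1 and uniform convergence, minimizing the empirical $V$ over halfspaces learns from polynomially many examples.

The obstacle disappears under the sampling condition of [1]. If $x$ given $\gamma=j$ has the same law as $x$ given $h_j(x)=1$, then every bounded $\psi$ satisfies

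$$
\mathbb E\,\psi(x,h_j(x))=\mathbb E\,\psi(x,0)+\pi_j\,\mathbb E\big[\psi(x,1)-\psi(x,0)\mid\gamma=j\big].
$$

As in [8], this identity simulates statistical queries, from which halfspaces are efficiently learnable [21]. In $\mathcal P_s$, the two conditional laws are at total variation distance $\rho/\pi_j-\rho\le c\rho$. This is at most $\varepsilon$ in the instances used for Theorem 4.4(ii). Under Assumption 2, an arbitrarily small constant violation of the condition therefore rules out nontrivial learning.

### 5.2 Consequence for Label Noise

The reduction also extends the three-class lower bound of [15] from statistical query algorithms to all efficient algorithms.

**Corollary 5.1.** *Suppose that the class $i$ assigned by a three-class linear classifier is reported as $j$ with probability $H_{ij}$, where $H$ has rows $(0.6,0,0.4)$, $(0,0.6,0.4)$ and $(0.3,0.3,0.4)$. Under Assumption 1, no distribution-free algorithm attains excess error $\varepsilon$ in time $\mathrm{poly}(d,1/\varepsilon)$.*

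The proof is in Appendix A.5.

### 5.3 Scope

The results concern worst-case distributions with no fully labeled data. They allow the priors to save polynomial factors, and they do not contradict the benchmark gains in [1]. The hard halfspaces have small margins. Theorem 4.2 lets each label range freely over $\mathcal C$, so it does not cover classes that constrain the labels jointly.

## 6 Conclusion

Class-priors do not enlarge the family of concept classes that can be learned efficiently from single positive labels. With annotator bias or closure under conjunction, estimating them is as hard as learning the classifier. Under LWE, both tasks are hard for two linear labels under the standard protocol. What the priors provide is an efficient test of a classifier that has already been found.

## A Appendix

### A.1 Proof of Lemma 4.1

Let $\mathrm{FP}=\sum_j\Pr(f_j=1,h_j=0)$ and $\mathrm{FN}=\sum_j\Pr(f_j=0,h_j=1)$. Then

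$$
\mathcal R(f)=\mathrm{FP}+\mathrm{FN},\qquad \mathbb E\sum_jf_j-\sum_j\pi_j=\mathrm{FP}-\mathrm{FN}.
$$

By Eq. (1), $\mathrm{FN}/(c\kappa)\le\Pr(f_\gamma(x)=0)\le\mathrm{FN}$. Hence $V(f)-\sum_j\pi_j$ lies between $\mathrm{FP}+\mathrm{FN}$ and $\mathrm{FP}+(2c\kappa-1)\mathrm{FN}$. ∎

### A.2 Proof of Theorem 4.2

We may assume $\varepsilon\le1$. Every subroutine, including rejection sampling, is stopped after a polynomial time that suffices when its hypotheses hold. If it returns no circuit, we substitute a constant function. "With high probability" means that the failure probability can be made any prescribed inverse polynomial, so a union bound covers all calls.

Call an efficient algorithm a *list learner* if, with probability at least $1/2$, it outputs a list containing a circuit of risk at most $\varepsilon$. A list learner yields a learner that succeeds with high probability. Indeed, run it repeatedly at accuracy $\varepsilon/(4c\kappa)$, estimate $V$ to within $\varepsilon/4$ for every listed circuit, and choose the minimizer. By Lemma 4.1, its risk is at most $2c\kappa\cdot\varepsilon/(4c\kappa)+\varepsilon/2=\varepsilon$.

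**Step 1: for two labels, (a) implies (b).** Let $m$ bound the running time of the learner with priors at accuracy $\varepsilon/2$. Let $G$ be the least power of two that is at least $\max(12m,8/\varepsilon)$. Run this learner with each pair of priors in $\{0,1/G,\dots,1\}^2$ and list the outputs.

The target takes three possible values, which split the support of $D$ into three regions. Round the two smallest masses down to multiples of $1/G$ and give the remainder to the largest. Keep the conditional distributions and the annotator. The resulting distribution $D'$ is within total variation distance $2/G$ of $D$, and its priors equal one of our guesses exactly.

For that guess, the output has risk at most $\varepsilon/2$ under $D'$ with probability at least $2/3-2m/G\ge1/2$. Its risk under $D$ is then at most $\varepsilon/2+4/G\le\varepsilon$. We have a list learner.

**Step 2: (b) for two labels implies (b) for all $c$.** For $i\ne j$, let $p_{ij}=\Pr(\gamma\in\{i,j\})$. By Eq. (1), conditioning on this event gives a two-label problem with target $(h_i,h_j)$ in the same annotator model. Learn it at accuracy $\varepsilon'=\varepsilon/(c^4\kappa)$, obtaining $f^{ij}=(f^{ij}_i,f^{ij}_j)$. This succeeds with high probability whenever $p_{ij}\ge\varepsilon'$. Output

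$$
f_j=\bigwedge_{i\ne j}f_j^{ij}.
$$

Call $x$ bad for $\{i,j\}$ if $h_i(x)\vee h_j(x)=1$ and $f^{ij}(x)\ne(h_i(x),h_j(x))$. At such a point, $\Pr(\gamma\in\{i,j\}\mid x)\ge1/(c\kappa)$. Therefore

$$
D(\text{bad for }\{i,j\})\le c\kappa\,\Pr\big(x\text{ is bad},\ \gamma\in\{i,j\}\big)\le c\kappa\varepsilon',
$$

whether or not $p_{ij}\ge\varepsilon'$.

Suppose that $x$ is bad for no pair. If $h_j(x)=1$, all terms defining $f_j(x)$ equal $1$. If $h_j(x)=0$, some $h_i(x)=1$, and the corresponding term equals $0$. Thus $f(x)=h(x)$, and $\mathcal R(f)\le c\binom c2c\kappa\varepsilon'\le\varepsilon$.

**Step 3: (b) implies (a), (c) and (d).** The first implication is immediate. For the others, learn $\hat f$ with risk at most $\varepsilon/8$. Then $\sum_j|\mathbb E\hat f_j-\pi_j|\le\varepsilon/8$. For every $f$, the quantity $\mathbb E\|f-\hat f\|_1$ is within $\varepsilon/8$ of $\mathcal R(f)$. These expectations can be estimated from fresh instances.

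**Step 4: (c) or (d) for two labels gives a weak learner.** Let $\eta=\varepsilon/(18\kappa)$. Since

$$
\Pr(h_1\ne h_2)=2-\pi_1-\pi_2=\mathcal R\big((1,1)\big),
$$

either hypothesis gives an efficient *tester*. With probability at least $2/3$, it accepts if $h\equiv(1,1)$ and rejects if $\Pr(h_1\ne h_2)\ge\eta$. In the biased models we run it with weight bound $\max(\kappa,1/\eta)$. In the uniform model we run it in dimension $d'$. Let $m$ bound its running time.

Put $z=\mathbf 1(\gamma=1)$. Call a two-label problem *unresolved* if $\bar z=\mathbb Ez\in[\eta,1-\eta]$ and $\Pr(h_1\ne h_2)\ge\eta$.

**Lemma A.1.** *On an unresolved problem one can efficiently find, with high probability, a Boolean circuit $\varphi$ with $\operatorname{Cov}(\varphi(x),z)\ge\alpha$, where $\alpha=\eta/(24m)$.*

*Proof.* Let $P_j$ be the law of $x$ given $\gamma=j$. Both laws can be sampled by rejection. We construct a randomized test $T(u_1,\dots,u_m)$ that accepts with probability at least $2/3$ under $P_1^m$ and at most $1/3$ under $P_2^m$.

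In the biased models, draw $m$ examples $(x_i,\gamma_i)$, replace $x_i$ by $u_i$ whenever $\gamma_i=2$, and run the tester. Under $P_2^m$ the sample has its original law. Under $P_1^m$ the instances have law $P_1$ and are independent of the labels. This is the problem with target $(1,1)$ and weights proportional to $(\bar z,1-\bar z)$, whose ratio is at most $1/\eta$.

In the uniform model, draw a uniform $\gamma_i\in\{1,2\}$ and $x_i\sim P_1$. Give the tester the instance $E(x_i,u_i)$ if $\gamma_i=1$, and $E(u_i,x_i)$ if $\gamma_i=2$. Under $P_1^m$, the instance and label are again independent.

For $P_2^m$, write $\mu(x)=D(x)/(h_1(x)+h_2(x))$, so that $P_j\propto\mu h_j$. The probability of the ordered pair $(x,x')$ together with label $j$ is

$$
\frac{\mu(x)\mu(x')\,h_j(x)h_{3-j}(x')}{2\,\mu(h_1=1)\,\mu(h_2=1)}.
$$

This is a uniform-annotator problem with targets $h_j(x)h_{3-j}(x')$, which belong to the class after applying $E$. Both labels are relevant exactly when $x$ and $x'$ lie in $M=\{h_1=h_2=1\}$. This has probability $P_1(M)P_2(M)\le D(M)\le1-\eta$, because $D$ is a mixture of $P_1$ and $P_2$. So $T$ has the required property in every model.

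Now choose $i$ uniformly from $\{1,\dots,m\}$. Draw $u_1,\dots,u_{i-1}\sim P_1$ and $u_{i+1},\dots,u_m\sim P_2$, and fix all internal randomness of $T$. Define

$$
\varphi(x)=T(u_1,\dots,u_{i-1},x,u_{i+1},\dots,u_m),\qquad \Delta=\mathbb E_{P_1}\varphi-\mathbb E_{P_2}\varphi .
$$

Telescoping over $i$ gives $\mathbb E\Delta\ge1/(3m)$. As $\Delta\le1$, we have $\Delta\ge1/(6m)$ with probability at least $1/(6m)$. Generate polynomially many candidates, estimate each gap to within $1/(24m)$, and keep the best. With high probability it has $\Delta\ge1/(12m)$. Finally, $\operatorname{Cov}(\varphi,z)=\bar z(1-\bar z)\Delta\ge\alpha$. ∎

**Step 5: analysis of Algorithm 1.** Put $\beta=\eta\alpha^2/2$ and $K=\lceil\beta^{-1/2}\rceil$. Round to multiples of $1/K$, use fresh examples throughout, and run the rounds $t=0,\dots,\lfloor1/\beta\rfloor$.

For a partition $\Pi$ with at most $2(K+1)$ parts, the rounded empirical mean $g$ satisfies, with high probability,

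$$
\mathbb E\big(g-\mathbb E[z\mid\Pi]\big)^2\le\beta. \tag{2}
$$

Indeed, parts of mass below $\beta/(4|\Pi|)$ contribute at most $\beta/4$. On the other parts, polynomially many examples give sampling error at most $\sqrt\beta/4$, and rounding adds at most $\sqrt\beta/2$.

Conditioning on a level set $U$ of $g_t$ preserves the annotator model. Call $U$ unresolved if the conditional problem is unresolved. Apply Lemma A.1 to every level set, allowing enough rejection sampling for sets of mass at least $\eta/(K+1)$. Let $\Pi_t$ be the partition obtained by splitting each $U$ by $\varphi_U$.

Write $\Psi_t=\mathbb E(z-g_t)^2$. Orthogonality of conditional expectations, Eq. (2) and the Cauchy–Schwarz inequality give

$$
\begin{aligned}
\Psi_{t+1}
&\le\mathbb E\big(z-\mathbb E[z\mid g_t]\big)^2-\sum_UD(U)\operatorname{Var}\big(\mathbb E[z\mid\Pi_t]\,\big|\,U\big)+\beta\\
&\le\Psi_t-\sum_UD(U)\operatorname{Cov}(\varphi_U,z\mid U)^2+\beta .
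\end{aligned}
$$

Suppose that the unresolved level sets have total mass at least $2\eta$. Those of mass at least $\eta/(K+1)$ then have total mass at least $\eta$, so $\Psi_{t+1}\le\Psi_t-\eta\alpha^2+\beta=\Psi_t-\beta$. Since $\Psi_t\in[0,1]$, in some round $t$ the unresolved level sets have total mass below $2\eta$.

Fix this round and write $\bar z_U=\mathbb E[z\mid U]$. By Eq. (2) and Jensen's inequality, $\mathbb E(g_t-\mathbb E[z\mid g_t])^2\le\beta$. The level sets with $|g_t-\bar z_U|>\eta$ therefore have mass at most $\beta/\eta^2\le\eta$. Discard these and the unresolved ones. On each remaining $U$ there are three cases.

- If $g_t\le2\eta$, then $\bar z_U\le3\eta$, so $\Pr(h_1=1\mid U)\le6\kappa\eta$ by Eq. (1). The prediction $(0,1)$ is correct whenever $h_1=0$.
- The case $g_t\ge1-2\eta$ is symmetric.
- Otherwise $\bar z_U\in[\eta,1-\eta]$. Since $U$ is not unresolved, $\Pr(h_1\ne h_2\mid U)<\eta$. The prediction $(1,1)$ is correct whenever $h_1=h_2$.

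Thus $\Pr(f^{(t)}\ne h)\le3\eta+6\kappa\eta$, and $\mathcal R(f^{(t)})\le18\kappa\eta=\varepsilon$. Each round adds $K+1$ polynomial-size circuits and a table to the circuit for $g_t$. The recorded classifiers therefore form the output of a list learner. Together with Steps 1–3, this proves the equivalences. Closure under conjunction was used only in Lemma A.1.

**Step 6: from uniform to label-dependent annotators.** By Step 2 we may take $c=2$. Suppose that an example with label $j$ is retained with probability $\min(\omega_1,\omega_2)/\omega_j\ge1/\kappa$. By Eq. (1), the retained examples come from a uniform-annotator problem with the same target and a distribution $D'\ge D/\kappa$. Learning it at accuracy $\varepsilon/\kappa$ gives risk at most $\varepsilon$ under $D$.

If this takes $m$ examples, Markov's inequality shows that $n_0=\lceil12\kappa m\rceil$ raw examples suffice with probability at least $11/12$. Try all pairs of retention probabilities on a dyadic grid of spacing at most $1/(12n_0)$. For the nearest pair, the retention decisions can be coupled to agree with the ideal ones with probability at least $11/12$. That run succeeds with probability at least $2/3-1/6=1/2$, so we have a list learner. The converse holds because the uniform annotator is label-dependent. ∎

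### A.3 Proof of Lemma 4.3

On uniform inputs, the vector multiplied by $r$ is uniform on $[-\frac12,\frac12)^{n+1}$ for every value of $w$. This proves part 1.

For part 2, fix $s$ and condition on $\gamma=j$. We first study one block before truncation.

**Removing the LWE error.** The vector $v=[(a+u)/q]$ is uniform on $[-\frac12,\frac12)^n$. Since $s$ is integral,

$$
\Big[\frac{b+u_0}{q}+w\Big]=[s\cdot v+w+\zeta],\qquad \zeta=\frac{e+u_0-s\cdot u}{q},\qquad|\zeta|\le\frac{3n^2}{q}.
$$

The variable $w$ is independent of $(v,\zeta)$ and uniform on an interval of length $\sigma$. Deleting $\zeta$ thus changes the law of the block by at most $3n^2/(q\sigma)\le3n^2\sigma$ in total variation. The block becomes

$$
\xi=r\,(v,\ s\cdot v+w+k),\qquad t(\xi)=r(w+k), \tag{3}
$$

where $k$ is the integer with $s\cdot v+w+k\in[-\frac12,\frac12)$. Here $0\le w\le9c\sigma<\frac14$, so $|k|\le n^2$.

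**Erasing the label when $k\ne0$.** For a fixed $w\in[0,9c\sigma]$, let $\nu_w$ be the subprobability law of the block in Eq. (3) on the event $k\ne0$. We claim that

$$
\|\nu_w-\nu_0\|_1\le414\,cn^3\sigma. \tag{4}
$$

Fix $k\ne0$ and let $\nu_{w,k}$ be its contribution to $\nu_w$. Put $\lambda=1+w/k$ and $\tau=|\lambda-1|\le9c\sigma$. Define $\Lambda_k(r',v')=r'(v',\ s\cdot v'+k)$. Then

$$
r\,(v,\ s\cdot v+w+k)=\Lambda_k(\lambda r,\ v/\lambda).
$$

Hence $\nu_{w,k}$ is the image under $\Lambda_k$ of the measure with density $A_\lambda(r')\,F_\lambda(v')\,G_\lambda(v')$, where

- $A_\lambda$ is the uniform density on $\lambda[1,1+\frac1{9c}]$;
- $F_\lambda$ is the uniform density on $\lambda^{-1}[-\frac12,\frac12)^n$;
- $G_\lambda$ is the indicator of $s\cdot v'+k\in\lambda^{-1}[-\frac12,\frac12)$.

The measure $\nu_{0,k}$ has the same description with $\lambda=1$.

Let $\lambda_0=\min(\lambda,1/\lambda)\ge1-\tau$. Computing the overlaps of the uniform densities gives

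$$
\|A_\lambda-A_1\|_1\le2(9c+1)(1-\lambda_0)\le20c\tau,\qquad \|F_\lambda-F_1\|_1=2(1-\lambda_0^n)\le2n\tau .
$$

Under $F_1$, the variable $s\cdot v'$ has density at most $1$, because some $|s_i|\ge1$. Therefore $\int F_1|G_\lambda-G_1|\le|1/\lambda-1|\le2\tau$. Taking images of measures does not increase their distance, so

$$
\|\nu_{w,k}-\nu_{0,k}\|_1\le(20c+2n+2)\tau\le23n\cdot9c\sigma .
$$

Summing over at most $2n^2$ values of $k$ proves Eq. (4).

**The law of one block.** Let $p=\Pr(|s\cdot v|\le\frac12)$, so that $\nu_0$ has mass $1-p$. The density of $s\cdot v$ is symmetric and log-concave, with variance $\|s\|_2^2/12$. Chebyshev's inequality gives $\Pr(|s\cdot v|\le\|s\|_2/2)\ge2/3$. The density is nonincreasing on $[0,\infty)$ and $\|s\|_2\ge1$, so

$$
p\ge\frac1{2\|s\|_2}.
$$

Let $Q_j$ be the law of the truncated block in Eq. (3) given $\gamma=j$ and $k=0$. Let $(1-p)Q_*$ be the image of $\nu_0$ under truncation. By Eq. (4), $\Pr(k=0\mid\gamma=j)$ differs from $p$ by at most $414cn^3\sigma$. Including the cost of deleting $\zeta$, the actual block is within total variation distance $415cn^3\sigma$ of

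$$
p\,Q_j+(1-p)\,Q_* . \tag{5}
$$

Truncation changes $t$ by at most $(n^2+1)2^{-B}\le\sigma$. Before truncation, $t\in[8j\sigma,(8j+2)\sigma]$ when $k=0$, and $|t|\ge1$ under $\nu_0$. Thus

$$
t\in I_j=[(8j-1)\sigma,(8j+3)\sigma]\ \text{ under }Q_j,\qquad t\in O=\{t:|t|\ge\tfrac12\}\ \text{ under }Q_* .
$$

The intervals $I_j$ lie in $(0,10c\sigma]\subset(0,\frac14)$ and are at distance at least $4\sigma$ from one another.

**The problem $\mathcal P_s$.** Write $t_i=t(\xi^i)$. Let $S_*$ be the set of $N$-tuples with every $t_i\in O$. Let $S_j$ be the set with every $t_i\in I_j\cup O$ and at least one $t_i\in I_j$. These $c+1$ sets are disjoint.

The $N$-fold product of Eq. (5) equals $\rho_0Q_*^N+(1-\rho_0)\widetilde Q_j$, where $\rho_0=(1-p)^N$ and $\widetilde Q_j$ is supported on $S_j$. Round $\rho_0$ down to a multiple $\rho$ of $\sigma$. Define $\mathcal P_s$ by drawing a uniform $\gamma$, drawing a tuple from $\rho Q_*^N+(1-\rho)\widetilde Q_\gamma$, and encoding it as in Algorithm 2. This law does not depend on the errors. It is within $415cn^3N\sigma+\sigma\le500cn^3N\sigma$ of the actual output.

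By Bayes' rule, $\gamma$ is uniform given any point of $S_*$, and $\gamma=j$ on $S_j$. This is the uniform annotator for the targets $h_j=\mathbf 1_{S_*\cup S_j}$. Their priors are $\rho+(1-\rho)/c$.

**The targets are halfspaces.** Let $\phi_j(t)=(t-(8j-1)\sigma)(t-(8j+3)\sigma)$. There are three cases.

- On $I_j$, we have $\phi_j(t)\le0$.
- On $O$, we have $0\le\phi_j(t)\le4t^2$, so $0\le\phi_j(t)/t^4\le16$.
- On $I_{j'}$ with $j'\ne j$, we have $\phi_j(t)/t^4\ge16\sigma^2/(10c\sigma)^4>16N$.

On the support of $\mathcal P_s$, it follows that $h_j=1$ exactly when $\sum_i\phi_j(t_i)/t_i^4\le16N$. No $t_i$ vanishes there, so this condition is equivalent to

$$
16N\prod_{i}t_i^4-\sum_i\phi_j(t_i)\prod_{i'\ne i}t_{i'}^4\ \ge\ 0 .
$$

The left side has degree at most four in each block. It is therefore linear in $\bigotimes_i(1,\xi^i)^{\otimes4}$, and affine in the bits of $x$. ∎

**Finite precision.** Every real number that Algorithm 2 reduces modulo $1$ or truncates is bounded and has density at most $1/\sigma$. Generating the uniform variables to $B'$ bits therefore changes an example with probability $O(nN2^{B-B'}/\sigma)$. We take $B'=2B+n$, which makes this negligible below.

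### A.4 Proof of Theorem 4.4

Suppose that one of the excluded algorithms exists and runs in time $d^{L}$ for an integer $L\ge1$. Choose parameters as follows.

- For (i), take $s\sim\chi^n$, $N=1$ and $d=n^{\max(5,\lceil2/\theta\rceil)}$. Then $d^{-\theta}\le n^{-2}$.
- For (ii), fix any $\ell\ge1$ and take a uniform binary secret of weight $\ell$. Put $N=\lceil2\sqrt\ell\,\ln(2c/\varepsilon)\rceil$ and $d=n^{5N}$.

In both cases let $\sigma=1/(d^{L}n^4)$, and let $q$ be the least prime with $q\ge\sigma^{-2}$. Then $q\le2\sigma^{-2}$ and $B=O(\log n)$, so the parameter conditions of Lemma 4.3 hold for large $n$. We apply Algorithm 2 to the challenge samples.

On uniform inputs, the examples come from a uniform-annotator problem whose targets are all identically $1$.

On LWE inputs, with probability $1-o(1)$ the secret and all errors used satisfy the bounds of Lemma 4.3. Fix such a secret and such errors. The joint law of $d^{L}$ examples is then within $500cN/n=o(1)$ of a sample from $\mathcal P_s$. Moreover,

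$$
1-\rho\ge\frac1{2n^{3/2}}\ \text{ in case (i)},\qquad \rho\le e^{-N/(2\sqrt\ell)}\le\frac{\varepsilon}{2c}\ \text{ in case (ii)}. \tag{6}
$$

**Estimation and validation.** The quantity $c-\sum_j\pi_j$ is the risk of the all-ones classifier. It is $0$ on uniform inputs and $(c-1)(1-\rho)$ in $\mathcal P_s$. In case (i), the latter exceeds $2d^{-\theta}$ for large $n$. An estimator or a validator therefore distinguishes the two cases with advantage at least $1/3-o(1)$.

In case (ii), every prior of $\mathcal P_s$ is at most $1/c+\varepsilon$. The assumed distinguisher has the same advantage.

**Learning with priors.** Run the learner on one sample, with its time limit enforced, once for each value $\rho\in\{0,\sigma,\dots,1\}$. In each run, supply the priors $\rho+(1-\rho)/c$. For every output $f$, use $n^5$ fresh examples to estimate

$$
J(f)=\mathbb E\Big[f_\gamma(x)-\frac1c\sum_{j}f_j(x)\Big].
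$$

By Hoeffding's inequality, all estimates are accurate to within $n^{-2}$ with probability $1-o(1)$. Answer "LWE" if some estimate exceeds $2n^{-2}$.

On uniform inputs, $J(f)=0$ for every $f$, so this answer has probability $o(1)$.

In $\mathcal P_s$, the instances with all labels contribute $0$ to $J$. At an instance whose only label is $j$,

$$
f_j-\frac1c\sum_if_i=\Big(1-\frac1c\Big)f_j-\frac1c\sum_{i\ne j}f_i\ \ge\ \Big(1-\frac1c\Big)\big(1-\|f-h\|_1\big).
$$

Consequently $J(f)\ge(1-1/c)\big(1-\rho-\mathcal R(f)\big)$ in $\mathcal P_s$.

One run receives the exact priors of $\mathcal P_s$. In case (ii), the promise holds because $\sum_j\pi_j=1+(c-1)\rho\le1+\varepsilon$. That run meets its risk guarantee with probability at least $2/3-o(1)$. By Eq. (6), its output then has $J(f)\ge1/(8n^{3/2})$ in case (i) and $J(f)\ge\varepsilon/4$ in case (ii), for large $n$. Passing from $\mathcal P_s$ to the actual fresh examples changes $J$ by at most $1000cn^3N\sigma=o(n^{-2})$. We therefore answer "LWE" with probability at least $2/3-o(1)$.

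**Running time.** Each distinguisher has advantage at least $1/4$ for large $n$. Its running time and modulus are $d^{O(L)}$, with an absolute implied constant. In case (i), this is polynomial in $n$, contradicting Assumption 1.

In case (ii), it is at most $n^{C\sqrt\ell}$ for large $n$, where $C$ depends only on $L,c,\varepsilon$. Since $\ell$ was arbitrary, this contradicts Assumption 2. ∎

### A.5 Proof of Corollary 5.1

Take a two-label problem with halfspace targets and the uniform annotator. As the domain is finite, we may write $h_j=\mathbf 1(L_j>0)$ with $L_j$ affine and nowhere zero. Identify the label vectors $(1,0),(0,1),(1,1)$ with classes $1,2,3$. After appending a constant coordinate, these classes are given by the linear classifier with scores $-L_2,\,-L_1,\,0$.

Replace $\gamma$ by $3$ independently with probability $0.4$. The reported label then has noise matrix $H$. In each row of $H$, the diagonal entry exceeds the others by at least $0.1$. A predictor with excess error $\varepsilon$ therefore disagrees with the true class with probability at most $10\varepsilon$, and it gives a multi-label classifier of risk at most $20\varepsilon$. Taking $\varepsilon=1/(20d)$ contradicts Theorem 4.4(i). ∎
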